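# Communication Complexity of Network-wide Detection of Coordinated Low-profile Anomalies

Claude

*Autonomous unpublished manuscript*

## Abstract

A coordinated anomaly can leave every traffic flow looking normal and appear only in the correlations between flows. Sketches reduce what local monitors must report to expose it, but it has been unclear whether other summaries, or feedback from the operation center, could do much better. We answer this question for the Gaussian model in which each of $m$ monitors holds an arbitrarily long series, and an unknown group of $k$ series has pairwise correlation $\rho$. If $k\le m^{1/2-\varepsilon}$ and $k\rho$ is below a constant depending on $\varepsilon$, detection takes $\Theta_\varepsilon(m\log m/(k\rho^2))$ bits in total. One round of sketches attains this cost, and the lower bound allows unlimited interaction and adaptive polling. For every $k$, provided $k\rho\le c/\log m$ for an absolute constant $c$, the cost up to logarithmic factors is $\rho^{-2}\min\{m/k,\,m^2/k^3\}$ with feedback and $\rho^{-2}\min\{m/k,\,m^3/k^4\}$ without it. In this regime, feedback starts to give polynomial savings at $k=\sqrt m$, and the saving peaks near $m^{1/3}$ at $k=m^{2/3}$.

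## 1 INTRODUCTION

Network operators must watch for attacks whose traffic is spread thinly over many links. The machines of a botnet, for example, may each send an ordinary amount of traffic while following a common schedule. Such an anomaly becomes visible only when a Network Operation Center (NOC) compares the measurements of different local monitors.

Principal Component Analysis (PCA) is the usual tool for this comparison [2]. To make it scalable, the sketch-based method of [1] has each monitor send a short random projection of its window. This leaves a basic question open. How many bits must leave the monitors before a coordinated low-profile anomaly can be detected by any method?

Three features make the question difficult. Firstly, the window may be arbitrarily long, so bounds on the number of samples do not apply. Secondly, the NOC may relay messages, so that each monitor tailors its summary to the others. Thirdly, the NOC may spend its bandwidth on the monitors that look most suspicious so far.

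### 1.1 Our Contribution

We work in the Gaussian model of Sec. 2. Let $B_{\rm one}$ and $B_{\rm int}$ be the least total number of bits needed by one-way and by interactive protocols, and put

$$\Phi_{\rm one}=\frac1{\rho^2}\min\Big\{\frac mk,\frac{m^3}{k^4}\Big\},\qquad \Phi_{\rm int}=\frac1{\rho^2}\min\Big\{\frac mk,\frac{m^2}{k^3}\Big\}.$$

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Our results are the following.

1) **Sketches are optimal for small groups.** If $k\le m^{1/2-\varepsilon}$ and $k\rho\le c_\varepsilon$, then both $B_{\rm int}$ and $B_{\rm one}$ are $\Theta_\varepsilon(m\log m/(k\rho^2))$ (Theorems 1 and 4).

2) **The interactive cost changes form at $\sqrt m$.** If $k\rho\le c/\log m$, then $c\,\Phi_{\rm int}/\log^2m\le B_{\rm int}\le C\,\Phi_{\rm int}\log^2m$ (Theorems 3 and 4).

3) **The one-way cost changes form at $m^{2/3}$.** If $k\rho\le c$, then $c\,\Phi_{\rm one}/\log^2m\le B_{\rm one}\le C\,\Phi_{\rm one}\log m$ (Theorems 1 and 2).

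The main tool is Lemma 4. For any interactive protocol, it bounds the joint moments of the likelihood ratios of several candidate groups in terms of their overlaps, with no dependence on the window length.

### 1.2 Related work

Lakhina et al. [2] introduced PCA-based detection of network-wide anomalies. Huang et al. [3] reduced its communication by local filtering, and [1] did so by sketching. The statistical model used here was studied by Arias-Castro et al. [4], and is a unit-variance form of sparse PCA detection [5]. These two works count samples held in one place. Our one-way tests are one-bit versions of standard tests from that literature.

The closest lower bound is due to Hadar et al. [6]. They showed that two parties with unlimited samples need $\Omega(1/\rho^2)$ bits to detect a correlation $\rho$, which also recovers the Gap-Hamming bound of Chakrabarti and Regev [7]. Sahasranand and Tyagi [8] tested a vector against a scalar. Rahmani et al. [9] and Tan and Han [10] studied covariance estimation with features split among agents. Our interactive method reuses one broadcast series against many others, and a saving of this kind appears in [9] for two agents. Our problem does not reduce to two parties by merging monitors, since a party holding two anomalous flows sees their correlation for free.

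Dagan and Shamir [11] and Garg et al. [12] proved lower bounds for correlation detection and sparse PCA when whole samples are distributed or streamed. Chen and Grossman [13] treated planted cliques in a broadcast model. In these problems the hardness depends on each party having limited data.

Several ideas in our proofs are borrowed. The truncated second moment method is classical [14]. Shared randomness was used in [6] to reduce a nonzero correlation to zero. Inner products of the centers of mass of Gaussian rectangles were studied for two parties by Girish et al. [15]. Revealing part of the noise to simplify a posterior is in the spirit of Eldan's localization [16].

Sec. 2 defines the problem. Sec. 3 and Sec. 4 treat one-way and interactive detection, each giving an algorithm followed by a lower bound. Sec. 5 discusses consequences, and Sec. 6 concludes.

## 2 PROBLEM DEFINITION

### 2.1 Background

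Monitor $i\in\{1,\dots,m\}$ holds a standardized series $X_i\in\mathbb R^n$. The rows of the $n\times m$ matrix $X=(X_1,\dots,X_m)$ are independent $N(0,\Sigma)$ vectors. We write $\mathrm{Id}$ for an identity matrix, and logarithms are natural.

**Definition 1:** In an *interactive protocol*, the monitors share random coins and send bits one at a time. The coins and the earlier bits determine who speaks next. Each bit is a measurable function of the speaker's series, the coins and all earlier bits. In a *one-way protocol*, the coins fix the length of each message, and each message depends only on the sender's series and the coins. The *cost* is the worst-case total number of bits sent by the monitors. The NOC decides from the transcript and the coins.

Feedback from the NOC is therefore free in the interactive model.

### 2.2 Coordinated Anomaly Definition

Let $2\le k\le m$ and $0<\rho\le1/k$, and put $p=k/m$.

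**Definition 2:** Traffic is *normal* if $\Sigma=\mathrm{Id}$. It has a *coordinated anomaly* on a set $S$ of $k$ monitors if $\Sigma_{ij}=\rho$ for distinct $i,j\in S$, and $\Sigma$ agrees with $\mathrm{Id}$ elsewhere.

Equivalently, $X_i=\sqrt\rho\,u+\sqrt{1-\rho}\,\zeta_i$ for $i\in S$, where $u$ and the $\zeta_i$ are independent standard Gaussian vectors. Every single series keeps its normal distribution. The top eigenvalue of $\Sigma$ rises by $(k-1)\rho$, so a small $k\rho$ means a low profile.

### 2.3 Objective of this research

A protocol *detects* the anomaly if, for every $S$, its false alarm and miss probabilities sum to at most $1/3$. We want the least costs $B_{\rm one}$ and $B_{\rm int}$ of such protocols, where the protocol may choose $n$.

## 3 ONE-WAY SKETCH METHOD

### 3.1 Algorithm

The monitors share an $n\times b$ matrix $O$ with orthonormal columns. The sketch of monitor $i$ is $\sigma_i=\operatorname{sign}(O^TX_i)\in\{\pm1\}^b$. Since $O^TX$ is distributed as a window of length $b$, we may take $n=b$ and $O=\mathrm{Id}$ in the analysis. The NOC runs the cheaper of two tests.

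*Pair test.* Choose $\min\{m,\lceil Cm/k\rceil\}$ monitors at random. Each sends its sketch of length $b=\lceil C\rho^{-2}\log m\rceil$. Raise an alarm if $\langle\sigma_i,\sigma_j\rangle\ge\rho b/4$ for some $i\ne j$.

*Energy test.* Every monitor sends its sketch of length $b=\lceil Cm^2/(k^4\rho^2)\rceil$. Raise an alarm if $\|\sum_i\sigma_i\|^2\ge b(m+k^2\rho/7)$.

### 3.2 Detection Example

Take $k=m^{2/3}$ and $\rho=1/m$. The pair test polls about $m^{1/3}$ monitors for $m^2\log m$ bits each. The energy test polls all monitors for about $m^{4/3}$ bits each, a total of order $m^{7/3}$.

### 3.3 Communication Complexity

**Theorem 1:** If $k\rho\le1$, then $B_{\rm one}\le C\min\{m\log m/(k\rho^2),\ m^3/(k^4\rho^2)\}$.

*Proof:* The costs are as stated, so we check the errors. The signs of two members of $S$ have correlation $\frac2\pi\arcsin\rho\ge\frac2\pi\rho$.

In the pair test, Hoeffding's inequality bounds the false alarm probability by $m^2e^{-\rho^2b/32}$. By Chebyshev's inequality, two members of $S$ are chosen with probability at least $0.99$. Such a pair fails to raise the alarm with probability at most $e^{-c\rho^2b}$.

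In the energy test, the statistic is a sum of $b$ independent squares. Its mean is $bm$ for normal traffic and at least $b(m+k^2\rho/\pi)$ for an anomaly. Given $u$, the signs in row $t$ are independent, and their sum has mean at most $Ck\sqrt\rho\,|u_t|\le C\sqrt m\,|u_t|$ in absolute value. Each row sum therefore has fourth moment $O(m^2)$, and the statistic has variance $O(bm^2)$ in both cases. Chebyshev's inequality finishes the proof. □

### 3.4 Lower Bound Analysis

Let $Q$ denote the law under normal traffic, and $P$ the law under an anomaly on a uniformly random $S$. If a protocol detects the anomaly, some choice of its coins gives $P(\text{alarm})-Q(\text{alarm})\ge2/3$. We therefore consider only deterministic protocols in all lower bounds. The inputs that produce a transcript $\pi$ then form a *rectangle* $A_1(\pi)\times\dots\times A_m(\pi)$. We discard rectangles of measure zero.

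#### 3.4.1 Three General Lemmas

**Lemma 1:** Suppose $0\le M\le dP/dQ$, $\mathbb E_QM\ge0.99$ and $\mathbb E_QM^2\le1.01$. Then $P(\mathcal A)-Q(\mathcal A)<1/5$ for every event $\mathcal A$.

*Proof:* The difference is at most $\mathbb E_Q(dP/dQ-M)+\mathbb E_Q|M-1|\le0.01+\sqrt{0.03}$. □

The next lemma says that a short protocol cannot align the conditional means of its inputs.

**Lemma 2:** Let $W_1,\dots,W_h$ be independent standard Gaussian vectors in $\mathbb R^n$. Partition $(\mathbb R^n)^h$ into at most $2^T$ rectangles, and let $\mu_i$ be the mean of $W_i$ given the rectangle containing $(W_1,\dots,W_h)$. For $0\le x\le c/h$,

$$\mathbb E\exp\Big(x\sum_{i<j}\langle\mu_i,\mu_j\rangle\Big)\le e^{Cx^2hT},\qquad \mathbb E\exp\Big(x\Big\|\sum_i\mu_i\Big\|^2\Big)\le e^{CxT}.\tag{1}$$

*Proof:* Fix a rectangle and put $s=\sum_{i<j}\langle\mu_i,\mu_j\rangle$. Let $f(r)$ be its probability when the rows of $(W_1,\dots,W_h)$ have unit variances and all correlations equal to $r$. Let $g=-\log f\ge0$. The first bound is trivial for $h=1$, so in Steps 1–3 we assume $h\ge2$.

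*Step 1: derivatives at zero.* Let $\Sigma_i$ be the covariance of $W_i$ given the rectangle. Put

$$K_i=\Sigma_i-\mathrm{Id},\qquad \psi_i=\operatorname{tr}K_i-\log\det\Sigma_i\ge0,\qquad w_i=\sum_{j\ne i}\mu_j.$$

The Gaussian density satisfies $\partial_r=\sum_{i<j}\langle\nabla_i,\nabla_j\rangle$ [17]. At $r=0$ it is a product of standard densities $\gamma$. The conditional means of $\nabla\gamma/\gamma$ and $\nabla^2\gamma/\gamma$ on side $i$ are $-\mu_i$ and $K_i+\mu_i\mu_i^T$. Applying the operator once and then twice gives

$$-g'(0)=s,\qquad -g''(0)=\sum_{i<j}\operatorname{tr}(K_iK_j)+\sum_iw_i^TK_iw_i.$$

We use three estimates.

- The eigenvalues of $\Sigma_i\Sigma_j$ are positive, so $\operatorname{tr}(\Sigma_i\Sigma_j)\ge n+\log\det(\Sigma_i\Sigma_j)$. This says $\operatorname{tr}(K_iK_j)\ge-\psi_i-\psi_j$.
- Since $K_i\succeq-\mathrm{Id}$, we have $-\sum_iw_i^TK_iw_i\le\sum_i\|w_i\|^2=2(h-2)s+(h-1)\sum_i\|\mu_i\|^2$.
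- The number $g(0)$ is the relative entropy of the conditioned law from the standard one. Gaussians maximize entropy for a given covariance, so $\sum_i(\|\mu_i\|^2+\psi_i)\le2g(0)$.

Also $2s\ge-\sum_i\|\mu_i\|^2$. Hence every rectangle satisfies

$$g'(0)\le g(0),\qquad g''(0)\le2(h-1)g(0)-2(h-2)g'(0).\tag{2}$$

*Step 2: derivatives elsewhere.* For $|r|\le1/(2h)$ the row covariance is at least $\mathrm{Id}/2$. Write $W=G+W'/\sqrt2$, with $W'$ standard and $G$ an independent Gaussian. Then $f(r+z)=\mathbb E_Gf_G(2z)$ for small $z$, where $f_G=e^{-g_G}$ belongs to the shifted and rescaled rectangle for $W'$.

Let $\tilde{\mathbb E}$ average over $G$ with weight $f_G(0)/f(r)$. Differentiation gives $g'(r)=2\tilde{\mathbb E}g_G'(0)$ and $g''(r)\le4\tilde{\mathbb E}g_G''(0)$. Jensen's inequality gives $\tilde{\mathbb E}g_G(0)\le\log\tilde{\mathbb E}[1/f_G(0)]=g(r)$. By (2),

$$g'\le2g,\qquad g''\le8(h-1)g-4(h-2)g'\qquad\text{on }|r|\le1/(2h).$$

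*Step 3: integration.* The function $y=3g-g'$ is nonnegative, and

$$y'\ge-(4h-5)y+(4h-7)g\ge-4hy.$$

So $y(r)\ge y(0)e^{-4hr}$ for $0\le r\le1/(2h)$. Now integrate $(e^{-3r}g)'=-e^{-3r}y$, using $y(0)=3g(0)+s$. We obtain

$$g(r)\le(1+\eta(r))\,g(0)-\varphi(r)\,s,\tag{3}$$

where

$$\varphi(r)=\frac{e^{3r}-e^{-4hr}}{4h+3},\qquad \eta(r)=\frac{4he^{3r}+3e^{-4hr}}{4h+3}-1.$$

On this interval $\varphi'\ge e^{-2}$ and $0\le\eta(r)\le Chr^2$. We can therefore choose $r\le2e^2x$ with $\varphi(r)=2x$, and then $\eta\le Chx^2\le1$.

*Step 4: summation.* The numbers $f(r)$ sum to one over the partition, so (3) gives $\mathbb Ee^{2xs-\eta g(0)}\le1$. For $0\le a\le1$, concavity gives $\mathbb Ee^{ag(0)}=\sum f(0)^{1-a}\le2^{aT}$. By Cauchy–Schwarz, $\mathbb Ee^{xs}\le2^{\eta T/2}$, which is the first bound. The second follows from $\|\sum_i\mu_i\|^2\le2s+2g(0)$ and Cauchy–Schwarz, after decreasing $c$. □

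The third lemma turns such exponential moments into moments of likelihood ratios.

**Lemma 3:** Let $\xi=(\xi_\alpha)$ be a matrix with columns in $\mathbb R^n$ and independent $N(0,\Gamma_t)$ rows. Assume that $\Gamma_t=\Gamma_0+tA\succeq\mathrm{Id}/2$ for $t\in[0,1]$, and that $A$ has zero diagonal. Let $Y$ consist of a finite-valued function of $\xi$ and a fixed, possibly empty, set of columns. Let $f_t$ be its density.

For each $t$, write $\xi=G+\xi'/\sqrt2$, with $\xi'$ standard and independent of the Gaussian $G$. Choose a $\sigma$-field $\mathcal F$ that determines $Y$, and set

$$\Xi_t=2\sum_{\alpha<\alpha'}A_{\alpha\alpha'}\,\mathbb E\big[\langle\xi'_\alpha,\xi'_{\alpha'}\rangle\mid\mathcal F\big].$$

Then $\int f_1^qf_0^{1-q}\le\sup_t\mathbb Ee^{q\Xi_t}$ for $q\ge1$.

*Proof:* The density $f_t$ is smooth in $t$, and its support does not depend on $t$. Let $s_t=\partial_t\log f_t$ be its score. Giving $\xi'$ the row covariance $\mathrm{Id}+2zA$ changes $t$ to $t+z$. The score of $(G,\xi')$ at $z=0$ is $2\sum_{\alpha<\alpha'}A_{\alpha\alpha'}\langle\xi'_\alpha,\xi'_{\alpha'}\rangle$. The score of a statistic is the conditional mean of the full score, so $s_t=\mathbb E[\Xi_t\mid Y]$. Moreover,

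$$q\log f_1-(q-1)\log f_0=\int_0^1\big(\log f_t+(q-1+t)s_t\big)\,dt.$$

Two uses of Jensen's inequality give $\int f_1^qf_0^{1-q}\le\int_0^1\mathbb Ee^{(q-1+t)\Xi_t}dt$. As $\Xi_t$ has mean zero, $\mathbb Ee^{x\Xi_t}$ is nondecreasing in $x\ge0$. □

#### 3.4.2 Lower Bound for One-way Protocols

**Theorem 2:** If $k\rho\le c$, then $B_{\rm one}\ge c\,\Phi_{\rm one}/\log^2m$.

*Proof:* Let the cost be $B\le c\,\Phi_{\rm one}/\log^2m$. Order the message lengths as $B_1\ge\dots\ge B_m$, so that $B_j\le B/j$. For any set $S$, let $L_S$ be the likelihood ratio of the messages when $S$ has pairwise correlation $\rho$. The messages are independent under $Q$, so $\mathbb E_QL_SL_{S'}=\mathbb E_QL_I^2$ with $I=S\cap S'$.

*A fixed overlap.* Apply Lemma 3 to $(X_i)_{i\in I}$ with $q=2$, raising the correlation from $0$ to $\rho$. Let $\mathcal F$ be generated by $G$ and the messages from $I$. Put $\mu_i=\mathbb E[\xi_i'\mid\mathcal F]$ and $v_i=\sum_{j\in I,\,j>i}\mu_j$. Then $2\Xi_t=4\rho\sum_i\langle\mu_i,v_i\rangle$.

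Given $G$, the $\mu_i$ are independent, and $\mathbb Ee^{\langle\mu_i,v\rangle}\le e^{\|v\|^2/2}$ by Jensen's inequality. Integrating them in increasing order of $i$ gives $\mathbb E\exp(4\Xi_t-32\rho^2\sum_i\|v_i\|^2)\le1$. By Cauchy–Schwarz, then Hölder's inequality with $|I|$ factors, and finally (1),

$$\mathbb E_QL_I^2\le\sup_t\Big(\mathbb Ee^{32\rho^2\sum_i\|v_i\|^2}\Big)^{1/2}\le\exp\Big(C\rho^2\sum_{i,j\in I,\ i<j}B_j\Big).\tag{4}$$

Here (1) applies because $32\rho^2|I|\le c/k$.

*Averaging over the overlap.* Let $\Lambda=\lceil\log_2m\rceil+1$. For $0\le\ell<\Lambda$, let $N_\ell$ count the members of $I$ with index at most $2^\ell$. The sum in (4) is at most $2B\sum_\ell N_\ell^2/2^\ell$.

Call $S$ *good* if, for every $\ell$, it has at most $100\Lambda p2^\ell$ members with index at most $2^\ell$. By Markov's inequality, $M=\mathbb E_S[L_S\mathbf 1_{S\text{ good}}]$ has mean at least $0.99$. By (4) and convexity,

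$$\mathbb E_QM^2\le\max_\ell\mathbb E_{S,S'}\big[\mathbf 1_{S\text{ good}}\,e^{a_\ell N_\ell^2}\big],\qquad a_\ell=C\Lambda\rho^2B/2^\ell.$$

Fix $\ell$ and drop the subscript. Put $\nu=p^22^\ell$ and $\eta=10^{-3}$. Our bound on $B$ ensures that $a\nu\le\eta$, that $a\nu^2\le\eta$, and that $aN\le\eta$ for good $S$. For such $S$ it follows that

$$aN^2\le\eta(N-2\nu)_++2a\nu N.$$

Any $d$ given monitors lie in $I$ with probability at most $p^{2d}$. Hence $\mathbb Ee^{xN}\le e^{\nu(e^x-1)}$ for $x\ge0$, and in particular $\mathbb Ee^{(N-2\nu)_+}\le2$. Cauchy–Schwarz and Jensen's inequality now give $\mathbb E_QM^2\le2^\eta e^{4\eta}<1.01$. By Lemma 1, the protocol does not detect the anomaly. □

## 4 INTERACTIVE SKETCH METHOD

With feedback, a sketch sent by one monitor can be compared with the data of all other monitors at one bit per comparison.

### 4.1 Algorithm

The NOC chooses $\min\{m,\lceil Cm/k\rceil\}$ random monitors as *probes*. Each probe $j$ sends its sketch $\sigma_j$ of length $b=\lceil Cm\log m/(k^2\rho^2)\rceil$, and the NOC broadcasts it. Every monitor $i\ne j$ replies with $\operatorname{sign}\langle\sigma_j,O^TX_i\rangle$. The NOC raises an alarm if the replies to some probe sum to at least $3\sqrt{m\log m}$.

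### 4.2 Detection Example

In the example of Sec. 3.2, about $m^{1/3}$ probes send $m^{5/3}\log m$ bits each. The total is of order $m^2\log m$. By Theorem 2, every one-way protocol needs $\Omega(m^{7/3}/\log^2m)$ bits.

### 4.3 Communication Complexity

**Theorem 3:** Let $k\rho\le1$. If $k^2\ge Cm\log m$, then $B_{\rm int}=O(m^2\log m/(k^3\rho^2))$. For every $k$, $B_{\rm int}=O(\Phi_{\rm int}\log^2m)$.

*Proof:* Since $b\ge m$, the algorithm has the stated cost. Under normal traffic the replies to a probe are independent fair signs, so a false alarm has probability at most $m\cdot m^{-9/2}$.

Under an anomaly, some probe $j$ lies in $S$ with probability at least $0.99$. The variable $\langle\sigma_j,u\rangle/\sqrt b$ has mean $\sqrt{2\rho b/\pi}$ and variance at most one. Because $\rho b$ exceeds a large constant, this variable is at least $\sqrt{\rho b}/2$ with probability at least $0.99$.

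Condition on such $u$ and $X_j$. The replies are independent. They have mean zero outside $S$ and mean at least $c\min\{1,\rho\sqrt b\}$ inside $S$. For large enough constants, their sum has mean at least $6\sqrt{m\log m}$. Hoeffding's inequality then gives an alarm with probability at least $1-m^{-9/2}$.

When $k^2<Cm\log m$, the pair test gives the second claim. □

### 4.4 Lower Bound Analysis

#### 4.4.1 Revealing Half of the Noise

Write $X_i=(Z_i+W_i)/\sqrt2$. Under $Q$, all $Z_i$ and $W_i$ are independent standard Gaussian vectors. The monitors still see only $X_i$, but we give $Z$ to the NOC for its final decision. This can only help detection.

Let $\beta=2\rho$ and assume $k\rho\le c$. For $J\subseteq S$, define a law $P_{S,J}$ in which $J$ is the set of *sources* and $S\setminus J$ is the set of *listeners*.

- The matrix $Z$ is standard.
- Given $Z$, each listener's $W_i$ has mean $\beta\sum_{j\in J}Z_j$. The listeners' rows are independent Gaussians with covariance $(1-\beta)\mathrm{Id}+\beta(1-\beta|J|)\mathbf 1\mathbf 1^T$.
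- All other $W_i$ are standard and independent of everything else.

Under $P_{S,J}$ all variances are one. The only nonzero covariances equal $\beta$. They are between $W_i$ and $W_{i'}$ for two listeners, and between $Z_j$ and $W_i$ for a source and a listener. Thus, **if $|J|\le1$, then $X$ has exactly the law of an anomaly on $S$.**

Let $L_{S,J}$ be the likelihood ratio of the pair (transcript $\Pi$, matrix $Z$) under $P_{S,J}$ against $Q$. Given $Z$, the event $\Pi=\pi$ is a rectangle in $W$. So $L_{S,J}$ is a ratio of two conditional probabilities involving only the listeners' sides. This gives the following rule.

**Product rule.** If the sets $S_a\setminus J_a$ are pairwise disjoint, then $\prod_aL_{S_a,J_a}$ is the likelihood ratio of the Gaussian law in which these blocks of listeners are independent given $Z$, with the conditional laws above. In particular, it has mean one. In this law, listeners from different blocks $a,b$ have covariance $\beta^2|J_a\cap J_b|$ between their $W$-parts.

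To handle overlapping groups, we turn each shared monitor from a listener into a source. This moves its correlation with the remaining listeners from $W_i$ to $Z_i$. The move is cheap because the protocol never sees $W_i-Z_i$.

**Lemma 4:** Let $q\ge2$ be an integer with $qk\rho\le c$. Let $S_1,\dots,S_q$ be $k$-sets that contain a set $J$ with $|J|\le1$, and let $I_a=S_a\cap\bigcup_{b\ne a}S_b$. Suppose that the members of each $S_a$ together send at most $T$ bits in every run. Then

$$\mathbb E_Q\prod_{a=1}^qL_{S_a,J}\le\exp\Big(Cq\rho^2T\sum_{a=1}^q|I_a\setminus J|\Big).$$

*Proof:* The sets $R_a=S_a\setminus I_a$ are disjoint. Let $P_0$ be the law that the product rule assigns to $\prod_aL_{S_a,I_a}$, and put $\ell_a=L_{S_a,J}/L_{S_a,I_a}$. The left side equals $\mathbb E_{P_0}\prod_a\ell_a$. By Hölder's inequality, it suffices to prove

$$\mathbb E_{P_0}\ell_a^q\le\exp\big(Cq^2\rho^2T\,|I_a\setminus J|\big).\tag{5}$$

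Fix $a$, and write $I=I_a$, $R=R_a$ and $E=I\setminus J$. If $E$ is empty, then $\ell_a=1$. Otherwise $|J|\le|E|$ and $|I|\le2|E|$.

*The two covariances.* The set $S_a\setminus J$ is disjoint from every $R_b$ with $b\ne a$. So the product rule assigns a law $P_1$ to $L_{S_a,J}\prod_{b\ne a}L_{S_b,I_b}$, and $\ell_a$ is the likelihood ratio of $P_1$ against $P_0$.

Let $\Gamma_0,\Gamma_1$ be the row covariances of $(Z,W)$ under these laws. They have unit diagonal, and their off-diagonal row sums are at most $2qk\beta+qk^2\beta^2\le1/2$. Both are therefore at least $\mathrm{Id}/2$. Up to symmetry, the only possibly nonzero entries of $A=\Gamma_1-\Gamma_0$ are the following, where $b\ne a$.

| Pair | Indices | Entry |
|---|---|---|
| $W_i,W_j$ | $i\in E$, $j\in E\cup R$, $j\ne i$ | $\beta$ |
| $Z_i,W_j$ | $i\in E$, $j\in R$ | $-\beta$ |
| $Z_i,W_j$ | $i\in J$, $j\in E$ | $\beta$ |
| $W_i,W_j$ | $i\in E$, $j\in R_b$ | $\beta^2\lvert J\rvert$ |
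| $W_i,W_j$ | $i\in R$, $j\in R_b$ | $-\beta^2\lvert E\cap I_b\rvert$ |

*The score.* Apply Lemma 3 with $\xi=(Z,W)=G+(Z',W')/\sqrt2$, $Y=(\Pi,Z)$ and $\mathcal F=\sigma(G,Z',\Pi)$. Given $\mathcal F$, the $W_i'$ are independent by the rectangle property. Let $\mu_i$ be their means. For a set $U$, put $\mu_U=\sum_{i\in U}\mu_i$ and $\delta_U=\sum_{i\in U}(\mu_i-Z_i')$. Using $|J|\le1$, the table gives

$$\frac{\Xi_t}2=\beta\sum_{i,j\in I,\ i<j}\langle\mu_i,\mu_j\rangle+\beta\langle\delta_E,\mu_R\rangle-\beta\langle\delta_J,\mu_E\rangle+\beta^2\sum_{b\ne a}\big\langle|J|\mu_E-|E\cap I_b|\mu_R,\ \mu_{R_b}\big\rangle.\tag{6}$$

*Two estimates.* Let $V$ be a subset of some $S_b$. Fix $G$, $Z'$ and all $W_i'$ with $i\notin V$. The protocol then branches only at bits sent by $V$. It partitions the remaining inputs into at most $2^T$ rectangles, with the same means $\mu_i$ for $i\in V$. Hence both bounds in (1) hold for $(\mu_i)_{i\in V}$.

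Next let $U$ be disjoint from $V$, and let $\Delta=\sum_{i\in U}(W_i'-Z_i')\sim N(0,2|U|\,\mathrm{Id})$. Then $\delta_U=\mathbb E[\Delta\mid\mathcal F]$. The transcript is a function of $G$ and the sums $Z_i'+W_i'$. The vector $\mu_V$ is a function of $G$, $\Pi$ and $(Z_i')_{i\in V}$. Therefore $\Delta$ is independent of $\mu_V$. By Jensen's inequality and (1),

$$\mathbb Ee^{x\langle\delta_U,\mu_V\rangle}\le\mathbb Ee^{x\langle\Delta,\mu_V\rangle}=\mathbb Ee^{x^2|U|\,\|\mu_V\|^2}\le e^{Cx^2|U|T}\quad\text{if }x^2|U|\le c/k.\tag{7}$$

*Conclusion.* By Hölder's inequality, to bound $\mathbb Ee^{q\Xi_t}$ it suffices to bound the exponential moment of $8q$ times each of the four terms in (6). The first is covered by (1), and the second and third by (7).

The fourth term is at most

$$\tfrac12\beta^2|E|\sum_{b\ne a}\big(\|\mu_E\|^2+\|\mu_R\|^2+2\|\mu_{R_b}\|^2\big).$$

This is at most $2q\beta^2|E|$ times a convex combination of terms $\|\mu_V\|^2$. It is covered by convexity and the second bound in (1).

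All the required ranges hold because $q\beta k$ is small. Each of the four bounds is $\exp(Cq^2\beta^2|E|T)$, which proves (5). □

#### 4.4.2 Adaptive Polling

Lemma 4 needs a limit on the bits sent by the hidden group, but the NOC may try to find that group and poll it heavily. We now bound its ability to do so.

Pad the protocol to exactly $B$ bits. Fix an integer $T\ge0$ and put $\lambda=\rho^2T$. For $0\le t\le B$, let $\hat L_{S,J}(t)$ be the likelihood ratio of $Z$ and the first $t$ bits, multiplied by the indicator that $S$ sent at most $T$ of these bits. For $J\subseteq F$ with $|J|\le1$ and $|F|\le2$, let $M_{F,J}(t)$ be the average of $\hat L_{S,J}(t)$ over all $k$-sets $S\supseteq F$. Write $M=M_{\emptyset,\emptyset}(B)$ and $M_j=M_{\{j\},\{j\}}$. Norms below are taken under $Q$.

**Lemma 5:** There is an absolute constant $C_1$ such that, for every integer $q\ge2$ with $qk\rho\le c$ and every $t$,

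$$\|M_{F,J}(t)\|_q\le\exp\Big(C_1q\lambda|F\setminus J|+\frac{qk^2}m\big(e^{C_1q\lambda}-1\big)\Big).\tag{8}$$

*Proof:* Expand the $q$th power using independent sets $S_1,\dots,S_q\supseteq F$. For fixed sets, halt the protocol after $t$ bits, or earlier if the next bit would take some $S_a$ above $T$. A transcript on which all $q$ indicators equal one is also a transcript of the halted protocol, with the same likelihood ratios. So Lemma 4 bounds $\mathbb E_Q\prod_a\hat L_{S_a,J}(t)$.

Let $H_a=|(S_a\setminus F)\cap(S_1\cup\dots\cup S_{a-1})|$. Then

$$\sum_a|I_a\setminus J|\le q|F\setminus J|+2\sum_aH_a.$$

Any $d$ given monitors outside $F$ lie in $S_a$ with probability at most $p^d$. So, given the earlier sets, $\mathbb Ee^{xH_a}\le\exp(qkp(e^x-1))$ for $x\ge0$. Multiply these $q$ bounds and take the $q$th root. □

**Lemma 6:** Suppose $\|M\|_2\le1.004$ and $\mathbb E_Q\max_jM_j(t)\le\omega$ for all $t$. If the protocol detects the anomaly, then $B>(T+1)/(100\,\omega p)$.

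*Proof:* Let $P$ be the average of the laws $P_{S,\emptyset}$, so that $0\le M\le dP/dQ$. Let $T_S$ be the number of bits sent by $S$. Then $1-\mathbb E_QM=P(T_S>T)$.

Let $j_t$ be the sender of bit $t+1$, which the first $t$ bits determine. For $j\in S$, the transcript has the same law under $P_{S,\{j\}}$ as under $P_{S,\emptyset}$. Hence

$$P\big(j_t\in S,\ S\text{ sent at most }T\text{ of the first }t\text{ bits}\big)=p\sum_j\mathbb E_Q\big[\mathbf 1_{j_t=j}M_j(t)\big]\le p\,\omega.\tag{9}$$

Summing over $t<B$ gives $\mathbb E_P\min\{T_S,T+1\}\le p\omega B$. If $B\le(T+1)/(100\,\omega p)$, then $\mathbb E_QM\ge0.99$, and Lemma 1 excludes detection. □

#### 4.4.3 Lower Bound for Interactive Protocols

**Theorem 4:**

(a) For every integer $q\ge2$ with $qk\rho\le c$,

$$B_{\rm int}\ge\frac{c\,\Phi_{\rm int}}{q^2m^{1/q}}.$$

In particular, $B_{\rm int}\ge c\,\Phi_{\rm int}/\log^2m$ if $k\rho\le c/\log m$.

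(b) For every $0<\varepsilon<1/2$ there is $c_\varepsilon>0$ such that, if $k\le m^{1/2-\varepsilon}$ and $k\rho\le c_\varepsilon$, then

$$B_{\rm int}\ge c_\varepsilon\frac{m\log m}{k\rho^2}.$$

*Proof:* In both parts we choose a number $\lambda_0$ and take $T=\lfloor\lambda_0/\rho^2\rfloor$. Then $\lambda\le\lambda_0$ and $T+1>\lambda_0/\rho^2$.

(a) Let $\lambda_0=c\,q^{-2}\min\{1,m/k^2\}$ with $c$ small. By (8), $\|M\|_q$ and all $\|M_j(t)\|_q$ are at most $1.004$. Therefore $\mathbb E_Q\max_jM_j(t)\le2m^{1/q}$, and Lemma 6 gives the bound. For the last claim, take $q=\lceil\log 2m\rceil$.

(b) We may assume that $m$ is large in terms of $\varepsilon$, since (a) with $q=2$ covers bounded $m$. Take $q=\lceil4/\varepsilon\rceil$ and define $\lambda_0$ by $e^{C_1q\lambda_0}=m^{\varepsilon/4}$. As $k^2/m\le m^{-2\varepsilon}$, (8) gives

$$\|M\|_2\le1.004,\qquad\|M_{\{i,j\},\{j\}}(t)\|_q\le2m^{\varepsilon/4}\quad(i\ne j).$$

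It remains to bound $\omega$ by a constant. Fix $t$ and drop it from the notation. Put $Y_j=p^2\sum_{i\ne j}M_{\{i,j\},\{j\}}^2$. The triangle inequality in $L^{q/2}$ gives $\|\sqrt{Y_j}\|_q\le2p\sqrt m\,m^{\varepsilon/4}\le2m^{-3\varepsilon/4}$. Hence

$$\mathbb E_Q\max_j\sqrt{Y_j}\le m^{1/q}\cdot2m^{-3\varepsilon/4}\le2m^{-\varepsilon/2}.$$

Let $N=\lceil\log2m\rceil$, and expand $M_j^N$ as an average over $N$ independent sets $S_a\ni j$. Let $D_j$ be the contribution of the tuples in which the sets $S_a\setminus\{j\}$ are pairwise disjoint. By the product rule, $\mathbb E_QD_j\le1$. In every other tuple, two sets share some $i\ne j$. A union bound gives

$$M_j^N\le D_j+\binom N2Y_jM_j^{N-2}.$$

Thus either $M_j\le N\sqrt{Y_j}$ or $M_j^N\le2D_j$. Consequently,

$$\mathbb E_Q\max_jM_j\le(2m)^{1/N}+2Nm^{-\varepsilon/2}\le3$$

for large $m$. Lemma 6 now gives $B>\lambda_0m/(300\,k\rho^2)$, where $\lambda_0=\varepsilon\log m/(4C_1q)$. □

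## 5 DISCUSSIONS

The lower bounds hold for every window length and allow unlimited local computation. They also apply to any detector whose normal and anomalous classes include those of Definition 2. For example, suppose an anomaly is any Gaussian group of $k$ flows whose pairwise correlations are at least $\rho$ in absolute value. The pair test with absolute values detects all such groups. Under the conditions of Theorem 4(b), the cost for this wider class is again $\Theta_\varepsilon(m\log m/(k\rho^2))$.

Theorem 2 also limits storage. If monitors process their streams without communicating and the NOC decides from their final states, those states form a one-way protocol. For $k\rho\le c$, their total size must be $\Omega(\Phi_{\rm one}/\log^2m)$ bits.

Finally, the argument for (9) applies to any monitor named at the end of the protocol. Under the conditions of Theorem 4(b) and for large $m$, a protocol below the stated cost names a member of a uniformly random hidden group with probability at most $0.01+3k/m$.

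## 6 CONCLUSION AND FUTURE WORK

We determined the communication needed to detect a low-profile coordinated group in the Gaussian model. For $k\le m^{1/2-\varepsilon}$ and $k\rho\le c_\varepsilon$, one round of sketches is optimal within a constant factor among all interactive protocols. For all $k$ with $k\rho\le c/\log m$, both the one-way and the interactive costs are now known up to logarithmic factors. It remains open to remove these factors for large groups, and to treat stronger anomalies with $k\rho\ge1$, where our moment bounds do not apply.
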